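\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,mathrsfs,cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb R}
\newcommand{\nat}{\mathbb N}
\newcommand{\dd}{{\rm d}}
\newcommand{\DX}[1]{{\mathscr D}_{#1}\langle\langle X\rangle\rangle}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sharp Alphabet Bounds]{Sharp Alphabet Bounds for Parameter Dependent Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gray and Pham observed that a series connection of parameter dependent Chen--Fliess series can be represented over an expanded alphabet containing several copies of the input letter. The least number of copies is studied here for formal single-input, single-output series. For one parameter and analytic coefficients it equals $\min\{N,r+1\}$, where $N$ is the input degree of the outer system and $r$ is the differential order of the inner system, provided that the latter has finite order or is linear time-invariant. This proviso cannot be dropped. For several parameters, the number is characterized when the inner system is an integrator followed by a constant coefficient operator. It is then a supremum of border Waring ranks if the outer system is not input-limited. Finally, every nonaffine analytic scalar evolution equation of order $r\geq1$ in one space variable with an additive input is shown to need $\sqrt{2rk}+O(r)$ copies for the terms having at most $k$ drift letters.
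\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Chen--Fliess series describe nonlinear input-output systems by means of noncommutative formal power series \cite{Fliess_81,Isidori_95}. One reason for their usefulness is that interconnecting two such systems produces a third, whose alphabet has one letter for each input and one for the drift \cite{Ferfera_80,Fliess_81,Gray-Li_05}. Following earlier work on linear distributed systems \cite{Pham_22}, Gray and Pham \cite{Gray-Pham_24} allowed the coefficients to be differential operators in a parameter $\theta$. They proved that a series connection $F_c\circ F_d$ stays in this class when $F_c$ is linear. For nonlinear $F_c$ they proposed duplicating the input letter and reparameterizing. This uses $N_c$ copies, where $N_c$ is the largest number of input letters in a word of $c$. They remarked that an infinite alphabet would in general be required unless $c$ is input-limited, that is, $N_c<\infty$ \cite[Example 3.4]{Gray-Pham_24}. The remark concerns one particular construction, and no lower bound applying to all representations appears to be known.

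The goal of this paper is to determine how far that construction can be improved. The least number of copies in any representation of an operator $G$ is denoted by $\kappa(G)$. All systems are single-input, single-output (SISO), and all identities are formal in time. For one parameter and analytic coefficients, it is shown that
\[
\kappa(F_c\circ F_d)=\min\{N_c,r_d+1\}
\]
whenever the differential order $r_d$ of $d$ is finite or $d$ is linear time-invariant. Thus, the construction is optimal for every analytic $c$ when $F_d$ is a nontrivial analytic transport system, while two copies always suffice when $r_d=1$. For several parameters and $d=P(D)x_1$ with constant coefficients, $\kappa$ is determined by the equations satisfied by finite difference formulas. The Laplacian in $\dd$ variables, for example, requires exactly $\min\{N_c,\dd+2\}$ copies. It was also suggested in \cite{Gray-Pham_24} that these series might represent solutions of nonlinear PDEs. The price of doing so is found here for every nonaffine analytic scalar evolution equation of order $r\geq 1$ in one space variable with an additive input. The terms with at most $k$ drift letters need $\sqrt{2rk}+O(r)$ copies, whatever the nonlinearity and the initial condition.

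Several of the tools are classical. Differential polynomials are encoded by symbols as in \cite{Gelfand-Dikii_75}, and the representation criterion is an instance of Macaulay duality \cite{Iarrobino-Kanev_99}. For one parameter, the ideal in that criterion was studied by Kleitman and Lov\'asz in connection with graph coloring \cite{Lovasz_94}. Its relation to secant varieties uses the standard polarization argument \cite{Landsberg-Manivel_04,Sidman-Sullivant_09}. The present setting differs from that of \cite{Krstic_26}, where Chen--Fliess series are applied to PDEs by iterating integrals in the spatial variable.

Section~\ref{sec:alphabets} defines $\kappa$ and gives a criterion for computing it. Series connections are treated in Section~\ref{sec:series} and evolution equations in Section~\ref{sec:PDE}. The last section gives the conclusions.

\section{Representations over Expanded Alphabets}
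\label{sec:alphabets}

The formal setting is fixed first. The representation problem is then reduced to a question about polynomials.

\subsection{Formal Setting}

Let $\Theta\subseteq\re^{\dd}$ be open and connected, $R=C^\infty(\Theta)$, and ${\mathscr D}_{\dd}=R[D_1,\ldots,D_{\dd}]$, where the $D_i$ are the partial derivatives on $\Theta$. For a multiindex $\alpha$, the corresponding derivative is $D_\alpha$. Inputs are taken from $R[[t]]$, and $J$ denotes integration from $0$ to $t$. Over $X=\{x_0,x_1\}$ define
\[
E_\emptyset[u]=1,\quad E_{x_0\eta}[u]=JE_\eta[u],\quad E_{x_1\eta}[u]=J(uE_\eta[u]).
\]
Iterated integrals over larger alphabets are defined in the same way, and they multiply according to the shuffle product. Since $t^{|\eta|}$ divides $E_\eta[u]$, each $c\in\DX{\dd}$ defines a map
\[
F_c:R[[t]]\to R[[t]],\quad F_c[u]=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u].
\]
The integrals $E_{x_0^j}$ do not depend on $\theta$, so their coefficients are always taken to have order zero. The \emph{input degree} $N_c\in\{1,2,\ldots,\infty\}$ is the least upper bound in this set for $|\eta|_{x_1}$ on the support of $c$. The \emph{order} $r_c\in\{0,1,\ldots,\infty\}$ is the least upper bound for the orders of the operators $(c,\eta)$. The series $c$ is \emph{analytic} if these operators have real analytic coefficients. No growth condition is implied. A Chen--Fliess series with real coefficients and no parameter is called \emph{classical}.

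\begin{lemma}\label{le:classical}
Let $H$ be a classical Chen--Fliess series over a countable alphabet. Assume its generating series is nonzero and has finitely many words of each length.
\begin{enumerate}
\item[(a)] Given inputs $v_i\in\re[[t]]$ and $M\in\nat$, there are $w_i\in t^M\re[[t]]$ such that $H[v+w]\neq0$.
\item[(b)] If the alphabet is $X$ and every word in the support contains $x_1$ exactly once, then $H(\re[[t]])$ contains $t^M\re[[t]]$ for some $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_j$ be the part of $H$ with words of length $j$, and let $\ell$ be the least length that occurs.

(a) Suppose the claim is false. For $w_i\in t^M\re[t]$ and $\epsilon>0$,
\[
0=H[v+w(\cdot/\epsilon)](\epsilon t)=\sum_{j\geq\ell}\epsilon^jH_j[v(\epsilon\,\cdot)+w](t).
\]
The coefficient of each power of $t$ is a polynomial in $\epsilon$, so $H_\ell[v(0)+w]=0$. Now $H_\ell$ is a finite sum, and $t^M\re[t]$ is dense in $L_1[0,1]$. Hence, $H_\ell$ vanishes on all integrable inputs. This contradicts the linear independence of iterated integrals \cite{Fliess_81}.

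(b) If $i+j+1=\ell$, then
\[
E_{x_0^ix_1x_0^j}[t^m]=\binom{m+j}{j}\frac{m!}{(m+\ell)!}\,t^{m+\ell}.
\]
The binomial coefficients are linearly independent polynomials in $m$. Therefore, the lowest power in $H[t^m]$ is exactly $t^{m+\ell}$ for all $m$ beyond some $m_0$. For $y\in t^{m_0+\ell}\re[[t]]$, the equation $H[w]=y$ can then be solved one coefficient at a time.
\end{proof}

Next introduce the alphabet $Z=\{x_0\}\cup\{z_\alpha:\alpha\in\nat_0^{\dd}\}$, where $z_\alpha$ is driven by $D_\alpha u$. A \emph{local series} is an operator
\[
G[u]=\sum_{\rho\in Z^\ast}(G,\rho)E_\rho[u],\quad (G,\rho)\in R,
\]
with finitely many nonzero terms of each length. At a fixed $\theta$, the series $D_\alpha u(\theta,\cdot)$ can be prescribed arbitrarily by Borel's lemma. The coefficients of $G$ are therefore unique by Lemma~\ref{le:classical}(a). Local series are closed under products, $J$, the action of ${\mathscr D}_{\dd}$, and sums in which finitely many terms contribute to each word length. In particular, $F_c$ and $F_c\circ F_d$ are local series.

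Suppose $\eta\in X^\ast$ and $|\eta|_{x_1}=n$. Let $\eta(\alpha_1,\ldots,\alpha_n)\in Z^\ast$ be obtained by replacing the $i$-th occurrence of $x_1$ from the left with $z_{\alpha_i}$. The \emph{symbol} of $G$ at $\eta$ is the polynomial
\[
p_\eta(\theta,\xi)=\sum_{\alpha_1,\ldots,\alpha_n}(G,\eta(\alpha_1,\ldots,\alpha_n))(\theta)\,\xi_1^{\alpha_1}\cdots\xi_n^{\alpha_n},\quad \xi_i\in\re^{\dd}.
\]

\subsection{A Representation Criterion}

The following definition makes precise the device used in Examples 3.1 and 3.4 of \cite{Gray-Pham_24}. The generating series $e$ is completely unrestricted.

\begin{definition}\label{de:copies}
An \textbf{$N$-copy representation} of a local series $G$ is a series $e$ over $\{x_0,x(1),\ldots,x(N)\}$, with smooth differential operators on $\Theta^N$ as coefficients, such that for every $u$
\[
G[u](\theta,t)=F_e[u(\theta_1,\cdot),\ldots,u(\theta_N,\cdot)](t)\big|_{\theta_1=\cdots=\theta_N=\theta}.
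\]
Here $x(j)$ is driven by $u(\theta_j,\cdot)$. The \textbf{copy number} $\kappa(G)$ is the least $N\geq1$ for which such an $e$ exists, and $\kappa(G)=\infty$ if there is none.
\end{definition}

Thus, $\kappa(G)=1$ exactly when $G=F_e$ for some $e\in\DX{\dd}$. Let $I_{n,N}$ be the ideal of real polynomials $h(s_1,\ldots,s_n)$, $s_i\in\re^{\dd}$, that vanish whenever $s_1,\ldots,s_n$ take at most $N$ distinct values. Write $h(\partial_\xi)$ for the operator obtained by substituting $\partial/\partial\xi_i$ for $s_i$.

\begin{theorem}\label{th:criterion}
A local series satisfies $\kappa(G)\leq N$ if and only if $h(\partial_\xi)p_\eta=0$ for every $\eta\in X^\ast$ and $h\in I_{n,N}$, where $n=|\eta|_{x_1}$. It suffices that these identities hold at $\xi=0$.
\end{theorem}

\begin{proof}
A word over the expanded alphabet consists of a word $\eta\in X^\ast$ and a partition of its $n$ input positions into possibly empty sets $S_1,\ldots,S_N$. By the product rule, differentiation in $\theta_j$ multiplies the symbol by the corresponding component of $\xi_{S_j}=\sum_{i\in S_j}\xi_i$. Let $V$ be the real span of all $q(\xi_{S_1},\ldots,\xi_{S_N})$, where the polynomial $q$ and the partition are arbitrary. Then $\kappa(G)\leq N$ if and only if each $p_\eta$ is an $R$-linear combination of elements of the corresponding $V$. As $p_\eta$ has bounded degree, this is the same as $p_\eta(\theta,\cdot)\in V$ for every $\theta$.

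Consider the pairing $\langle h,p\rangle=(h(\partial_\xi)p)(0)=(p(\partial_s)h)(0)$. For a fixed partition and monomials $q$, the numbers $\langle h,q(\xi_{S_1},\ldots,\xi_{S_N})\rangle$ are the derivatives at zero of the restriction of $h$ to the subspace where $s_i$ is constant on each $S_j$. Hence, $V^\perp=I_{n,N}$. Both spaces are graded, and the pairing is perfect in each degree, so $V=I_{n,N}^\perp$. Finally, $I_{n,N}$ is an ideal. Thus, $p\in I_{n,N}^\perp$ forces every derivative of $h(\partial_\xi)p$ to vanish at zero when $h\in I_{n,N}$.
\end{proof}

For a single symbol $p$, let $\kappa(p)$ be the least $N\geq1$ for which it passes this test. Then $\kappa(G)=\sup_\eta\kappa(p_\eta)$.

\begin{corollary}\label{co:upper}
\leavevmode
\begin{enumerate}
\item[(a)] If every choice of multiindices $\beta_i\leq\alpha_i$, $1\leq i\leq n$, has at most $N$ distinct members, then $\kappa(\xi_1^{\alpha_1}\cdots\xi_n^{\alpha_n})\leq N$.
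\item[(b)] For all $c,d\in\DX{\dd}$,
\[
\kappa(F_c\circ F_d)\leq\min\left\{N_c,\binom{r_d+\dd}{\dd}\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The number $\langle h,\xi_1^{\alpha_1}\cdots\xi_n^{\alpha_n}\rangle$ is a limit of difference quotients formed from the values $h(\epsilon\beta_1,\ldots,\epsilon\beta_n)$. These are all zero if $h\in I_{n,N}$.

(b) Applying an element of ${\mathscr D}_{\dd}$ does not increase $\kappa$, since each $D_i$ can be replaced by the sum of its copies. So it is enough to consider $E_\eta\circ F_d$ for $\eta$ in the support of $c$. The first bound is the construction of \cite{Gray-Pham_24}. Namely, insert $F_d[u](\theta_i,\cdot)$ at the $i$-th occurrence of $x_1$, move the differential operators, which now act on different variables, outside the integrals, and shuffle. The second bound follows from (a), because $E_\eta\circ F_d$ contains $z_\alpha$ only for $|\alpha|\leq r_d$.
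\end{proof}

\begin{example}
Let $\dd=1$, $c=\sum_{n\geq0}x_1^n$, and $d=D_1x_1$. With $w=J^2u$, the composite output is $\exp(D_1w)$. Although $c$ is not input-limited, two copies suffice:
\[
\exp(D_1w)=\sum_{n=0}^\infty\frac{1}{(n!)^2}\frac{\partial^n}{\partial\theta_2^n}\big(w(\theta_2,t)-w(\theta_1,t)\big)^n\Big|_{\theta_1=\theta_2=\theta}.
\]
\end{example}

\section{Series Connections}
\label{sec:series}

The bound in Corollary~\ref{co:upper}(b) is first shown to be exact for a large class of single-parameter systems. With several parameters, the answer depends on more than the order of $d$.

\subsection{Single-Parameter Case}

Let $\dd=1$ and $\partial=\partial/\partial\theta$. The Vandermonde polynomial
\[
\Delta(s_1,\ldots,s_n)=\prod_{i<j}(s_j-s_i)=\sum_{\pi}\sgn(\pi)\prod_{i=1}^ns_i^{\pi(i)-1},
\]
where $\pi$ runs over all permutations, belongs to $I_{n,n-1}$. It is convenient to apply it to operators directly. Define
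\[
G^{(n)}[u](w_1,\ldots,w_n)=\frac{\partial^n}{\partial\epsilon_1\cdots\partial\epsilon_n}G\Big[u+\sum_i\epsilon_iw_i\Big]\Big|_{\epsilon=0}
\]
and $G'=G^{(1)}$. Each coefficient in $t$ of $G[u]$ is a differential polynomial in finitely many coefficients of $u$, so these derivatives exist and obey the chain rule. Set
\[
W_nG[u](w_1,\ldots,w_n)=\sum_\pi\sgn(\pi)\,G^{(n)}[u](\theta^{\pi(1)-1}w_1,\ldots,\theta^{\pi(n)-1}w_n).
\]
The next lemma shows that $W_n$ detects the copy number and ignores the higher derivatives of the inner system.

\begin{lemma}\label{le:W}
If $\kappa(G)<n$, then $W_nG=0$. In addition, for $v=F_d[u]$ and $\Lambda=F_d'[u]$,
\begin{align*}
&W_n(F_c\circ F_d)[u](w_1,\ldots,w_n)\\
&\qquad=\sum_\pi\sgn(\pi)\,F_c^{(n)}[v]\big(\Lambda(\theta^{\pi(1)-1}w_1),\ldots,\Lambda(\theta^{\pi(n)-1}w_n)\big).
\end{align*}
\end{lemma}

\begin{proof}
Differentiate an $N$-copy representation $n>N$ times. In each resulting term, $w_i$ is evaluated at some copy $\theta_{\chi(i)}$. Before the coefficient operator acts, the alternating sum multiplies this term by $\Delta(\theta_{\chi(1)},\ldots,\theta_{\chi(n)})$. This factor is identically zero because $\chi$ is not injective.

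The chain rule writes $(F_c\circ F_d)^{(n)}$ as a sum over partitions of $\{1,\ldots,n\}$. If $i\neq j$ lie in a block of size $m$, then the corresponding argument
$F_d^{(m)}[u](\theta^aw_i,\theta^bw_j,\ldots)$ depends on $a$ and $b$ only through $a+b$. Such terms cancel in pairs in the alternating sum. Only the partition into singletons remains.
\end{proof}

A series is called \emph{linear time-invariant} if its support lies in $\{x_0^j,\,x_0^jx_1:j\geq0\}$. In the following theorem, $c$ may have infinite order and infinite input degree, and a series $d$ of finite order may be nonlinear.

\begin{theorem}\label{th:single}
Let $c,d\in\DX{1}$ be analytic. If $r_d<\infty$ or $d$ is linear time-invariant, then
\[
\kappa(F_c\circ F_d)=\min\{N_c,r_d+1\}.
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{co:upper} and Lemma~\ref{le:W}, it suffices to prove that $W_n(F_c\circ F_d)\neq0$ for each integer $n$ with $2\leq n\leq\min\{N_c,r_d+1\}$.

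Move all derivatives to the left to write $F_c=\sum_k\partial^kF_{c_k}$, where the $c_k$ are analytic of order zero. Only finitely many $c_k$ contain words of a given length. Some $c_{k_0}$ has a nonzero coefficient at a word with at least $n$ input letters. Let $\Theta_0$ be the dense open set on which this coefficient does not vanish. At each $\theta_0\in\Theta_0$, the map
\begin{equation}\label{eq:outer}
(v,w_1,\ldots,w_n)\mapsto F_{c_{k_0}}^{(n)}[v](w_1,\ldots,w_n)
\end{equation}
is a classical series in $n+1$ inputs. Its generating series is nonzero, since distinct words of $c_{k_0}$ produce disjoint sets of words.

Given $u$, put $v=F_d[u]$ and $C_k=F_{c_k}^{(n)}[v]$. The maps $C_k$ are $R$-multilinear. For $g\in\re[[t]]$ and $\xi\in\re$, define $K(\xi)$ by
\[
F_d'[u](e^{\xi\theta}g)=e^{\xi\theta}K(\xi)g.
\]
Apply Lemma~\ref{le:W} with $w_i=e^{\xi_i\theta}g_i$, $g_i\in\re[[t]]$, and set $\zeta=\xi_1+\cdots+\xi_n$. Multiplying $w_i$ by $\theta$ is the same as differentiating it in $\xi_i$. Also, $\Delta(\partial_\xi)$ commutes with multiplication by functions of $\zeta$. Therefore, $W_n(F_c\circ F_d)[u](w_1,\ldots,w_n)$ equals $e^{\zeta\theta}$ times
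\begin{equation}\label{eq:master}
\sum_k(\partial+\zeta)^k\,\Delta(\partial_\xi)\,C_k\big(K(\xi_1)g_1,\ldots,K(\xi_n)g_n\big).
\end{equation}
It remains to make \eqref{eq:master} nonzero. Both cases below use the fact that for $r\geq n-1$,
\begin{equation}\label{eq:Q}
Q_r(\xi):=\Delta(\partial_\xi)(\xi_1\cdots\xi_n)^r=\gamma\,(\xi_1\cdots\xi_n)^{r-n+1}\Delta(\xi)
\end{equation}
with a constant $\gamma\neq0$. This follows by removing common factors from the rows and columns of $\det(\partial^{j-1}\xi_i^r/\partial\xi_i^{j-1})$.

\medskip\noindent
\emph{Case 1: $r=r_d<\infty$.} Here $r\geq n-1\geq1$. Write $F_d=\sum_{j\leq r}\partial^jF_{d_j}$ with each $d_j$ of order zero. Then $K(\xi)$ has degree at most $r$ in $\xi$, and the coefficient of $\xi^r$ is $K_r=F_{d_r}'[u]$. The series $d_r$ is nonzero, and each of its words contains $x_1$. Choose $\theta_0\in\Theta_0$ with $d_r(\theta_0)\neq0$. By Lemma~\ref{le:classical}(a), there is a $u_0\in\re[[t]]$ for which $B=F'_{d_r(\theta_0)}[u_0]$ is nonzero. Expanding $u_0$ in powers of $t$ and shuffling shows that $B$ satisfies the hypothesis of Lemma~\ref{le:classical}(b). Its range therefore contains some $t^M\re[[t]]$.

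Take $u=u_0+(\theta-\theta_0)^rg_0/r!$ with $g_0\in\re[[t]]$. Terms of $F_{d_j}[u]$ that are nonlinear in $g_0$ vanish at $\theta_0$ to order at least $2r>r$. Hence, at $\theta=\theta_0$,
\[
v=F_d[u_0]+Bg_0,\quad K_rg_i=Bg_i.
\]
By Lemma~\ref{le:classical}(a) applied to \eqref{eq:outer}, one can select $g_0,\ldots,g_n$ so that $\psi_k:=C_k(K_rg_1,\ldots,K_rg_n)$ is nonzero for $k=k_0$.

Let $m=\deg Q_r$. The expression following $(\partial+\zeta)^k$ in \eqref{eq:master} has degree at most $m$ in $\xi$, and its part of degree $m$ is $Q_r(\xi)\psi_k$. Choose $\omega\in\re^n$ with distinct nonzero entries summing to zero, so that $Q_r(\omega)\neq0$. After substituting $\xi=\lambda\omega+(\zeta,0,\ldots,0)$, the coefficient of $\lambda^m$ in \eqref{eq:master} is
\[
Q_r(\omega)\sum_k(\partial+\zeta)^k\psi_k.
\]
Fix a power of $t$ that occurs in $\psi_{k_0}$. It occurs in finitely many $\psi_k$, and the largest such $k$ supplies a nonzero leading coefficient in $\zeta$. Thus, \eqref{eq:master} is nonzero.

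\medskip\noindent
\emph{Case 2: $d$ is linear time-invariant and $r_d=\infty$.} Now
\[
K(\xi)=\sum_{j\geq0}A_j(\theta,\xi)J^{j+1},
\]
where the $A_j$ are polynomials in $\xi$ of unbounded degree with analytic coefficients. Choose $\theta_0\in\Theta_0$ and $\xi_0\in\re$ so that $K(\xi_0)\neq0$ at $\theta_0$. For $u=e^{\xi_0\theta}g_0$, one has $v=F_d[0]+e^{\xi_0\theta}K(\xi_0)g_0$. By the two parts of Lemma~\ref{le:classical}, $g_0$ can be fixed so that $C_{k_0}\neq0$.

Expanding $v$ in powers of $t$ writes each $C_k$ as a multilinear Chen--Fliess series whose coefficients are analytic functions. This does not decrease word lengths, so finitely many $C_k$ contain words of any given length. Let $\ell$ be the least length occurring in any $C_k$. Let $k_1$ be the largest index for which it occurs, and let $C$ be the part of $C_{k_1}$ of length $\ell$. For $j\in\nat_0^n$ put
\[
\Omega_j=\Delta(\partial_\xi)\prod_{i=1}^nA_{j_i}(\theta,\xi_i).
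\]
By \eqref{eq:Q}, $\Omega_j\neq0$ if $j_1=\cdots=j_n$ and $\deg A_{j_1}\geq n-1$. Let $b$ be the least $|j|$ with $\Omega_j\neq0$. Let $m$ be the largest degree in $\xi$ among the $\Omega_j$ with $|j|=b$, and denote their parts of degree $m$ by $\bar\Omega_j$. View \eqref{eq:master} as a Chen--Fliess series in $g_1,\ldots,g_n$ with coefficients in $R[\xi]$. Its part of word length $\ell+b+n$ and degree $k_1+m$ in $\xi$ is
\begin{equation}\label{eq:leading}
\zeta^{k_1}\sum_{|j|=b}\bar\Omega_j\,C(J^{j_1+1}g_1,\ldots,J^{j_n+1}g_n).
\end{equation}
By Lemma~\ref{le:classical}(a), it is enough to show that this part is nonzero.

Using analyticity, fix $(\theta,\xi)$ so that $\zeta$, $C$, and some $\bar\Omega_j$ are nonzero. Integrating out the letters $x_0$ gives
\[
C(w_1,\ldots,w_n)(t)=\int_{[0,t]^n}\sum_at^a\Gamma_a(\sigma)\prod_{i=1}^nw_i(t-\sigma_i)\,d\sigma.
\]
The sum is finite. The functions $\Gamma_a$ are not all zero, and they are polynomial on each sector of $[0,\infty)^n$ determined by an ordering of the $\sigma_i$. The sum in \eqref{eq:leading} has the same form with $\Gamma_a$ replaced by the convolution $\Gamma_a\ast\phi$ on $[0,\infty)^n$, where
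\[
\phi(\sigma)=\sum_{|j|=b}\bar\Omega_j\prod_{i=1}^n\frac{\sigma_i^{j_i}}{j_i!}\neq0.
\]
If this operator were zero, then $\sum_at^a(\Gamma_a\ast\phi)(\sigma)=0$ for all $t>\max_i\sigma_i$, and hence every $\Gamma_a\ast\phi=0$. This is impossible when $\Gamma_a\neq0$, because the Laplace transforms of $\Gamma_a$ and $\phi$ are nonzero analytic functions on a product of right half-planes.
\end{proof}

\begin{example}
The transport system $\partial y/\partial t+V\partial y/\partial\theta=u$, $y(\theta,0)=0$, has the generating series $d=\sum_j(-V\partial)^jx_0^jx_1$ \cite{Gray-Pham_24}. If $V$ is analytic and not identically zero, then $r_d=\infty$. Therefore, $\kappa(F_c\circ F_d)=N_c$ for every analytic $c$. For this inner system, not one letter can be removed from the construction of Gray and Pham, and a finite alphabet exists only if $c$ is input-limited.
\end{example}

\begin{example}
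The hypothesis on $d$ in Theorem~\ref{th:single} cannot be omitted. Consider the linear series of infinite order
\[
d=\sum_{j=0}^\infty\Big[(-\partial)^j(x_0^j\shuffle x_1)+(-\partial)^{j+1}(x_0^j\shuffle x_0x_1)\Big],
\]
which is not time-invariant. It satisfies $JF_d[u]=e^{-t\partial}J^2u$. The formal translation $e^{-t\partial}$ is multiplicative, so for $c=x_1^n$,
\[
(F_c\circ F_d)[u]=\frac{1}{n!}e^{-t\partial}\big((J^2u)^n\big).
\]
This has copy number one, whereas $\min\{N_c,r_d+1\}=n$.
\end{example}

\subsection{Multiparameter Case}

Let $\dd\geq1$, and let $P$ be a nonzero real polynomial in $\dd$ variables. A linear functional $\mu$ on the polynomials in $s\in\re^{\dd}$ is determined by its moments $\mu(s^\alpha)$. Two examples are $\mu_P(h)=(P(D)h)(0)$ and the \emph{$N$-point formulas}
\[
\mu(h)=\sum_{j=1}^N\lambda_jh(a_j),\quad \lambda_j\in\re,\;\;a_j\in\re^{\dd}.
\]

\begin{definition}
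The number $b_n(P)$ is the least $N\geq1$ such that every homogeneous polynomial of degree $n$ in the moments that vanishes on all $N$-point formulas also vanishes at $\mu_P$. In addition, $b_\infty(P)=\sup_nb_n(P)$.
\end{definition}

Multiplying by a moment that is nonzero at $\mu_P$ shows that $b_n(P)\leq b_{n+1}(P)$. The number $b_\infty(P)$ has a familiar meaning. The moments of order at most $m$ are, up to constant factors, the coefficients of the form $\mu((\tau+s\cdot\xi)^m)$ in the variables $(\tau,\xi)$. The forms coming from $N$-point formulas are Zariski dense in the set of sums of $N$ powers of complex linear forms. The least $N$ for which a form lies in the closure of this set is its \emph{border Waring rank} $\underline{\rm rk}$. Thus,
\begin{equation}\label{eq:border}
b_\infty(P)=\sup_{m\geq1}\,\underline{\rm rk}\;\mu_P\big((\tau+s\cdot\xi)^m\big).
\end{equation}

\begin{theorem}\label{th:multi}
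Let $d=P(D)x_1$ with $P\neq0$ a real polynomial. Then for every $c\in\DX{\dd}$,
\[
\kappa(F_c\circ F_d)=b_{N_c}(P).
\]
In particular, the copy number is given by \eqref{eq:border} whenever $c$ is not input-limited.
\end{theorem}

\begin{proof}
Shuffling writes $F_c\circ J=F_e$ with $e\in\DX{\dd}$. The real linear map $E_\eta\mapsto E_\eta\circ J$ preserves the number $n$ of input letters and increases the length by $n$. It is injective by Lemma~\ref{le:classical}(a), since $J$ has range $t\re[[t]]$. Hence, the same values of $n$ occur in the supports of $e$ and $c$. As $(F_c\circ F_d)[u]=F_e[P(D)u]$, the symbols of the composite system are
\[
p_\eta=q_\eta(\theta,\xi_1+\cdots+\xi_n)P_n,\quad P_n:=P(\xi_1)\cdots P(\xi_n),
\]
where $(e,\eta)=q_\eta(\theta,D)$.

The zero set defining $I_{n,N}$ is invariant under a common translation of all the $s_i$. Expanding in $s_1$ and the differences $s_i-s_1$ shows that $I_{n,N}$ is generated by polynomials in these differences. For such an $h$, the operator $h(\partial_\xi)$ commutes with multiplication by $q_\eta(\theta,\xi_1+\cdots+\xi_n)$. Thus, $\kappa(p_\eta)=\kappa(P_n)$ whenever $q_\eta\neq0$. Since $b_n(P)$ is nondecreasing and $\kappa(P_1)=1$, it remains to prove $\kappa(P_n)=b_n(P)$.

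Put $\hat h(\mu)=\mu^{\otimes n}(h)$, so that $\langle h,P_n\rangle=\hat h(\mu_P)$. Symmetrizing $h$ in $s_1,\ldots,s_n$ preserves both $\hat h$ and membership in $I_{n,N}$. The map $h\mapsto\hat h$ is a bijection from the symmetric polynomials onto the forms of degree $n$ in the moments. At an $N$-point formula,
\[
\hat h(\mu)=\sum_{j_1,\ldots,j_n=1}^N\lambda_{j_1}\cdots\lambda_{j_n}h(a_{j_1},\ldots,a_{j_n}).
\]
For symmetric $h$, comparing monomials in $\lambda$ shows that this vanishes identically if and only if $h\in I_{n,N}$. The claim now follows from Theorem~\ref{th:criterion}.
\end{proof}

The next bound is the analogue of the classical catalecticant bound \cite{Iarrobino-Kanev_99}.

\begin{corollary}\label{co:derivatives}
In the setting of Theorem~\ref{th:multi}, let $\delta(P)$ be the dimension of the span of $P$ and all its partial derivatives. Then $\kappa(F_c\circ F_d)\geq\min\{N_c,\delta(P)\}$.
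\end{corollary}

\begin{proof}
For $2\leq n\leq\delta(P)$, choose linearly independent derivatives $P^{(\beta_1)},\ldots,P^{(\beta_n)}$. The polynomial $h=\det(s_i^{\beta_j})$ belongs to $I_{n,n-1}$, and $h(\partial_\xi)P_n=\det(P^{(\beta_j)}(\xi_i))\neq0$. Hence, $b_n(P)\geq n$.
\end{proof}

\begin{example}
If $P(D)$ is the Laplacian, then $\delta(P)=\dd+2$. Let $a_0,\ldots,a_{\dd}$ be the vertices of a regular simplex centered at the origin. The formulas $\epsilon^{-2}\sum_j(h(\epsilon a_j)-h(0))$ converge to a nonzero multiple of $\mu_P(h)$, so $b_\infty(P)\leq\dd+2$. Together with Corollary~\ref{co:upper}(b), this gives
\[
\kappa(F_c\circ F_d)=\min\{N_c,\dd+2\}.
\]
Using the vertices of a cube in the same way gives $\min\{N_c,2^{\dd}\}$ for $P(D)=D_1\cdots D_{\dd}$.
\end{example}

\begin{example}
Corollary~\ref{co:derivatives} can be far from exact. A cubic form has $\delta(P)\leq2\dd+2$, while the term $m=3$ in \eqref{eq:border} is $\underline{\rm rk}\,P$. Cubic forms have $\binom{\dd+2}{3}$ coefficients, and sums of $N$ cubes have $N\dd$ parameters. So for a generic cubic and $N_c=\infty$, at least $(\dd+1)(\dd+2)/6$ copies are needed. The gap between catalecticant bounds and border rank in high degree is analyzed in \cite{Buczynska-Buczynski_14}.
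\end{example}

\section{Nonlinear Evolution Equations}
\label{sec:PDE}

Let $\dd=1$, and consider the initial value problem
\begin{equation}\label{eq:PDE}
\frac{\partial y}{\partial t}=f(\theta,y,\partial y,\ldots,\partial^ry)+u,\quad y(\theta,0)=\varphi(\theta).
\end{equation}
Here $\varphi\in R$, and $f(\theta,y_0,\ldots,y_r)$ is real analytic on $\Theta\times\re^{r+1}$. If $r\geq1$, it is assumed that $f$ actually depends on $y_r$. The function $f$ is called \emph{affine} if it is affine in $(y_0,\ldots,y_r)$ for every $\theta$. For each input there is a unique solution $y=G_f[u]\in R[[t]]$.

Let $\mathcal A$ be the integral domain of real analytic functions of $\theta\in\Theta$ and finitely many real variables $y_0,y_1,\ldots$. Define the derivations
\[
Y_a=\frac{\partial}{\partial y_a},\quad T=\frac{\partial}{\partial\theta}+\sum_{a\geq0}y_{a+1}Y_a,\quad L=\sum_{a\geq0}(T^af)Y_a.
\]
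Along the solution, with $y_a=\partial^ay$, every $g\in\mathcal A$ satisfies
\[
g=g|_{t=0}+J(Lg)+\sum_aJ\big((\partial^au)\,Y_ag\big).
\]
Iterating this identity, as in the usual derivation of Fliess's formula \cite{Fliess_81,Isidori_95}, shows that $G_f$ is a local series. For letters $\rho_i\in Z$, its coefficients are
\begin{equation}\label{eq:Fliess}
(G_f,\rho_1\cdots\rho_m)=\big(L_{\rho_m}\cdots L_{\rho_1}y_0\big)\big|_{y_a=\partial^a\varphi},
\end{equation}
where $L_{x_0}=L$ and $L_{z_a}=Y_a$. Let $G_{f,k}$ be the part of $G_f$ whose words contain the drift letter $x_0$ at most $k$ times.

For $g\in\mathcal A$, define
\[
\ord g=\max\{a:Y_ag\neq0\},\quad \nu(g)=\max\{a:\ord Y_ag\geq0\},
\]
with $\max\emptyset=-\infty$. Thus, $\nu(g)$ is the highest derivative entering $g$ nonlinearly. The following lemma shows that the drift makes it grow.

\begin{lemma}\label{le:growth}
Suppose $r\geq1$ and $f$ is not affine. If $g_0\in\mathcal A$ has $\ord g_0\geq0$, then for every $j\in\nat_0$ there is a $k\in\{j+1,j+2\}$ such that $\nu(L^kg_0)\geq rj$.
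\end{lemma}

\begin{proof}
If $\ord g=m\geq0$, then $Y_{m+r}Lg=(Y_mg)(Y_rf)\neq0$, and so $\ord Lg=m+r$. Next suppose $\nu(g)=a\geq0$. Then $g$ is the sum of an affine function and a function $\tilde g$ of order $a$ with $\ord Y_a\tilde g\geq0$. The derivation $T$ preserves affine functions, $T\tilde g$ has order $a+1$, and $Y_{a+1}T\tilde g=Y_a\tilde g$. Hence, $\nu(Tg)=a+1$. In particular, $\nu(T^af)=\nu(f)+a$ for all $a$, with $\nu(f)\geq0$.

Now $g=L^{j+1}g_0$ has order $m\geq r(j+1)$. If $\nu(g)\geq m-r$, take $k=j+1$. Otherwise,
\[
g=\sum_{a=m-r}^m\gamma_a(\theta)y_a+\tilde g,\quad \gamma_m\neq0,\quad\ord\tilde g<m-r.
\]
Then $Lg=\sum_a\gamma_aT^af+L\tilde g$ with $\ord L\tilde g<m$. The term $a=m$ has a strictly larger value of $\nu$ than all the others. Thus, $\nu(Lg)=m+\nu(f)\geq rj$, and $k=j+2$ works.
\end{proof}

\begin{theorem}\label{th:sqrt}
Suppose in \eqref{eq:PDE} that $r\geq1$ and $f$ is not affine. Then for every initial condition $\varphi$ and every $k\in\nat_0$,
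\[
\big\lfloor\sqrt{2rk}\big\rfloor-3r\;\leq\;\kappa(G_{f,k})\;\leq\;\sqrt{2rk}+r+1.
\]
\end{theorem}

\begin{proof}
For the upper bound, give $z_a$ the weight $\max\{a-r,0\}$ and $x_0$ the weight zero, and add weights along words. The claim is that every word $\rho$ in the support of $\partial^bG_f$, $0\leq b\leq r$, has weight at most $r|\rho|_{x_0}$. This follows by induction on length from
\[
\partial^bG_f=\partial^b\varphi+E_{z_b}+J\partial^bf(\theta,G_f,\ldots,\partial^rG_f),
\]
where $f$ is expanded about $(\varphi,\ldots,\partial^r\varphi)$. Indeed, the first two terms have weight zero. In the last term, shuffles preserve the inequality, $\partial^b$ raises the weight by at most $r$, and $J$ adds one letter $x_0$.

Now take a monomial $\xi_1^{a_1}\cdots\xi_n^{a_n}$ in a symbol of $G_{f,k}$. If nonnegative integers $\beta_i\leq a_i$ take $N\geq r+1$ distinct values, then
\[
\frac{(N-r-1)^2}{2}\leq\sum_{b=0}^{N-1}\max\{b-r,0\}\leq\sum_{i=1}^n\max\{a_i-r,0\}\leq rk.
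\]
Corollary~\ref{co:upper}(a) gives the upper bound.

For the lower bound, set $n=\lfloor\sqrt{2rk}\rfloor-3r$. One may assume $n\geq2$. Starting from $g_0=y_0$, use Lemma~\ref{le:growth} to choose successively, for $i=1,\ldots,n$,
\[
k_i\leq\Big\lceil\frac{i-1}{r}\Big\rceil+2,\quad a_i=\nu(L^{k_i}g_{i-1})\geq i-1,\quad g_i=Y_{a_i}L^{k_i}g_{i-1}.
\]
The definition of $\nu$ ensures $\ord g_i\geq0$, so the process can be continued. Moreover,
\begin{equation}\label{eq:budget}
\sum_{i=1}^nk_i\leq\frac{n(n-1)}{2r}+3n\leq\frac{(n+3r)^2}{2r}\leq k.
\end{equation}
There exist $m\geq1$ and $e_1,\ldots,e_m$ such that $Y_{e_m}\cdots Y_{e_1}g_n$ is not the zero function after substituting $y_a=\partial^a\varphi$. Otherwise, analyticity would make $g_n(\theta,\cdot)$ constant for every $\theta$. Consider
\[
\eta=x_0^{k_1}x_1\,x_0^{k_2}x_1\cdots x_0^{k_n}x_1\,x_1^m.
\]
By \eqref{eq:budget}, $G_{f,k}$ and $G_f$ have the same symbol $p_\eta$. Let $p\in R[\xi_1,\ldots,\xi_n]$ be the coefficient of $\xi_{n+1}^{e_1}\cdots\xi_{n+m}^{e_m}$ in $p_\eta$. According to \eqref{eq:Fliess}, the coefficient of $\xi^b=\xi_1^{b_1}\cdots\xi_n^{b_n}$ in $p$ is
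\[
\big(Y_{e_m}\cdots Y_{e_1}Y_{b_n}L^{k_n}\cdots Y_{b_1}L^{k_1}y_0\big)\big|_{y_j=\partial^j\varphi}.
\]
This is nonzero for $b=a:=(a_1,\ldots,a_n)$. If $b$ is lexicographically larger than $a$ and first differs from it in position $i$, then $Y_{b_i}L^{k_i}g_{i-1}$ depends only on $\theta$. It is annihilated by the next derivation. Hence, $\xi^a$ is the lexicographically largest monomial of $p$.

The exponents in $\Delta(s_1,\ldots,s_n)$ are the permutations of $\iota=(0,1,\ldots,n-1)$, and $\iota$ is lexicographically the smallest. A contribution to $\xi^{a-\iota}$ in $\Delta(\partial_\xi)p$ from any other permutation would have to come from a monomial larger than $\xi^a$. The contribution from $\iota$ is nonzero because $a_i\geq i-1$. Therefore, $\Delta(\partial_\xi)p_\eta\neq0$. Since $\Delta(s_1,\ldots,s_n)\in I_{n+m,n-1}$, Theorem~\ref{th:criterion} gives $\kappa(G_{f,k})\geq n$.
\end{proof}

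\begin{corollary}
The solution operator of \eqref{eq:PDE} has $\kappa(G_f)=1$ if $r=0$ or $f$ is affine. In every other case, $\kappa(G_f)=\infty$.
\end{corollary}

\begin{proof}
If $r=0$, only $x_0$ and $z_0$ occur in \eqref{eq:Fliess}. If $f$ is affine, each word has at most one input letter. In either case, Corollary~\ref{co:upper}(a) applies with $N=1$. Otherwise, $\kappa(G_f)=\sup_k\kappa(G_{f,k})=\infty$.
\end{proof}

\begin{example}
The viscous Burgers equation has $f=y_2-y_0y_1$, so
\[
\lfloor2\sqrt k\rfloor-6\leq\kappa(G_{f,k})\leq2\sqrt k+3.
\]
The inviscid equation needs $\sqrt{2k}+O(1)$ copies, and the Korteweg--de Vries equation needs $\sqrt{6k}+O(1)$. In these three cases $f$ is quadratic. By \eqref{eq:Fliess}, a word in the support with $j$ drift letters then has length at most $2j+1$. So the number of copies also grows like $\sqrt k$, up to constant factors, if the series is truncated at total word length $k$.
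\end{example}

\section{Conclusions}

The size of the expanded alphabet needed by a formal SISO parameter dependent Chen--Fliess series was characterized by an ideal acting on its symbols. For analytic single-parameter series connections whose inner system has finite order or is linear time-invariant, exactly $\min\{N_c,r_d+1\}$ input letters are needed. For the multiparameter inner systems $P(D)x_1$ with constant coefficients, the answer is $b_{N_c}(P)$. For the nonaffine equations \eqref{eq:PDE} of positive order, no finite alphabet suffices, and the alphabet needed for $k$ drift letters was determined up to an additive term depending only on the order. General inner systems of infinite order and evolution equations in several space variables were not treated.

\begin{thebibliography}{99}

\bibitem{Buczynska-Buczynski_14}
W.~Buczy\'nska and J.~Buczy\'nski, Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes, \emph{J. Algebraic Geom.}, 23 (2014) 63--90.

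\bibitem{Ferfera_80}
A.~Ferfera, Combinatoire du mono\"{\i}de libre et composition de certains syst\`emes non lin\'eaires, \emph{Ast\'erisque}, 75--76 (1980) 87--93.

\bibitem{Fliess_81}
M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France}, 109 (1981) 3--40.

\bibitem{Gelfand-Dikii_75}
I.~M.~Gel'fand and L.~A.~Dikii, Asymptotic behaviour of the resolvent of Sturm--Liouville equations and the algebra of the Korteweg--de Vries equations, \emph{Russian Math. Surveys}, 30:5 (1975) 77--113.

\bibitem{Gray-Li_05}
W.~S.~Gray and Y.~Li, Generating series for interconnected analytic nonlinear systems, \emph{SIAM J. Control Optim.}, 44 (2005) 646--672.

\bibitem{Gray-Pham_24}
W.~S.~Gray and N.~Pham, Parameter dependent Chen--Fliess series and their nonrecursive interconnections, arXiv:2406.19077, 2024.

\bibitem{Iarrobino-Kanev_99}
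A.~Iarrobino and V.~Kanev, \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}, Lecture Notes in Math. 1721, Springer, Berlin, 1999.

\bibitem{Isidori_95}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, London, 1995.

\bibitem{Krstic_26}
M.~Krstic, Feedback linearization of hyperbolic PDEs with Volterra nonlinearities, arXiv:2604.27400, 2026.

\bibitem{Landsberg-Manivel_04}
J.~M.~Landsberg and L.~Manivel, On the ideals of secant varieties of Segre varieties, \emph{Found. Comput. Math.}, 4 (2004) 397--422.

\bibitem{Lovasz_94}
L.~Lov\'asz, Stable sets and polynomials, \emph{Discrete Math.}, 124 (1994) 137--153.

\bibitem{Pham_22}
N.~Pham, \emph{Chen--Fliess Series for Linear Distributed Systems}, M.S. thesis, Old Dominion University, 2022.

\bibitem{Sidman-Sullivant_09}
J.~Sidman and S.~Sullivant, Prolongations and computational algebra, \emph{Canad. J. Math.}, 61 (2009) 930--949.

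\end{thebibliography}

\end{document}
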